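# The Exact Restricted Eigenvalue Threshold for Dual Recovery in Nyström Based Hinge-Loss SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how weak a restricted eigenvalue condition can be while still allowing the sparse dual solution of a kernel SVM to be recovered from few landmark points. We consider the hinge-loss SVM without offset, with $n$ examples, at most $s\ge2$ support vectors, and any kernel bounded by one. Suppose that every principal submatrix of the kernel matrix of order $N\ge 2s$ has smallest eigenvalue at least $\rho$. The threshold is

$$\rho_*(s,N)=\frac{s}{s+(1+\sqrt{N-s})^2}.$$

If $\rho>\rho_*$, the dual solution is stable under sufficiently accurate Nyström approximation. It can also be computed exactly from a number of kernel columns that does not depend on $n$. If $\rho\le\rho_*$, any adaptive randomized algorithm needs $n/(2s)-2$ columns in the worst case to reach relative error below $1/2$ with probability $1/2$. If $\rho<\rho_*$, the sparse-regularized dual of Li, Yang, Zhang and Jin (2016) can miss every support vector even when the Nyström error is arbitrarily small. This disproves their error bound as stated for the hinge loss. The negative results require the SVM parameter $C$ to be at least an explicit value, which is below $4$ for their choice $N=16s$.

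---

The Nyström method trains a kernel classifier from a few columns of the kernel matrix, indexed by landmark points. If the landmarks include all support vectors, nothing is lost. Refined Nyström methods (Hsieh et al., 2014; Li et al., 2016) therefore estimate the dual solution first and use the estimate to choose new landmarks. Li et al. justify the first step by an error bound for an $\ell_1$-regularized dual. Their bound rests on two structural assumptions: the dual solution has $s$ nonzero entries, and the kernel matrix has a positive restricted eigenvalue of order $16s$.

In this paper, we ask how far these two assumptions can carry any method. The answer depends on the size of the restricted eigenvalue relative to the diagonal of the kernel matrix, and it changes abruptly at $\rho_*(s,N)$. For $N=16s$ the threshold tends to $1/16$ as $s$ grows.

For the hinge loss, kernels bounded by one, $s\ge 2$ and $N\ge2s$, our contributions are as follows.

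(i) Above the threshold, we prove a dual error bound for accurate Nyström approximations that needs no $\ell_1$ regularizer (Theorem 1). We also prove exact recovery with a number of landmarks independent of $n$ (Theorem 2).

(ii) At and below the threshold, and for $C$ not too small, we prove that every algorithm needs $n/(2s)-2$ landmarks in the worst case (Theorem 3). For fixed $s$ and $N$, the number of landmarks thus jumps from bounded to linear in $n$.

(iii) Strictly below the threshold, and for the same $C$, we construct instances that satisfy all hypotheses of the theorem of Li et al. and violate its conclusion (Theorem 4).

## Related Work

We review work on dual recovery, lower bounds for kernel learning, and restricted eigenvalue conditions.

Hsieh et al. (2014), Li et al. (2016) and Al et al. (2018) select landmarks using a preliminary classifier. Yang et al. (2015) analyze the sparse-regularized dual under random projections. These works give methods and sufficient conditions. Cesa-Bianchi et al. (2015) prove lower bounds on the objective error under a budget of kernel evaluations. Our lower bound concerns the dual solution under sparsity and restricted eigenvalue assumptions, and it meets the sufficient condition exactly.

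The closest technical results are due to Oliveira (2013) and Lecué and Mendelson (2017). They use Maurey's sampling argument to pass from a lower bound on sparse vectors to a lower bound on a cone. In our notation, Theorem B of Lecué and Mendelson gives $\ell_1$ recovery of $s$-sparse vectors when $\rho\ge4(s+1)/(N-1)$. A by-product of our analysis replaces this by $\rho>\rho_*$, and no smaller threshold is valid.

Our Lemma 1 uses the same sampling argument. It keeps the head of the vector and sparsifies only the tail, as in Rudelson and Zhou (2013) and Cai and Zhang (2014). The exact constant comes from inflating the head by a suitable factor. The sharp thresholds of Cai and Zhang (2014) and R. Y. Zhang (2026) assume a two-sided restricted isometry, whereas our only upper bound is on the diagonal.

That sign constraints can replace an $\ell_1$ penalty is known in regression (Slawski and Hein, 2013; Meinshausen, 2013), and Lemma 2 is an SVM counterpart. The algorithm in Theorem 2 is fully corrective greedy selection (Shalev-Shwartz et al., 2010). Its analysis adapts the doubling argument of T. Zhang (2011).

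## The Problem and Recovery above the Threshold

### Preliminaries and Motivation

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be examples with $\mathbf x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. Let $\kappa$ be a kernel with $\kappa(\mathbf x_i,\mathbf x_i)\le1$, and let $K$ be its kernel matrix. Put $z_i=y_i\kappa(\mathbf x_i,\cdot)$, $Zh=\sum_ih_iz_i$ and $Q_{ij}=\langle z_i,z_j\rangle$. A norm without a subscript is the Hilbert space norm.

Li et al. use a regularization parameter $\lambda$ and a dual variable $\alpha$. With $C=1/(\lambda n)$ and $\beta=-C\,\alpha\circ\mathbf y$, the dual problem for the hinge loss becomes

$$\beta_*\in\arg\min_{\beta\in[0,C]^n}F(\beta),\qquad F(\beta)=\tfrac12\beta^\top Q\beta-\mathbf 1^\top\beta. \tag{1}$$

The optimal classifier is $Z\beta_*$. The Nyström method projects every $z_i$ onto the span of the landmarks, which gives matrices $\widehat K$ and $\widehat Q$ with $R=Q-\widehat Q\succeq0$. The sparse-regularized dual with parameter $\tau\ge0$ is

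$$\widetilde\beta\in\arg\min_{\beta\in[0,C]^n}\tfrac12\beta^\top\widehat Q\beta-(1-\tau)\mathbf 1^\top\beta. \tag{2}$$

The refined method then samples new landmarks with probabilities proportional to $\widetilde\beta$.

Define the restricted eigenvalue

$$\rho_N(K)=\min_{1\le\|h\|_0\le N}\frac{h^\top Kh}{\|h\|_2^2}=\rho_N(Q).$$

This is $n\gamma(N)$ in the notation of Li et al. (We read their denominator as $\|\alpha\|_2^2$, since otherwise the infimum is zero.) Throughout, $s\ge2$, $2s\le N\le n$ and $0<\rho\le1$. We call an instance **$(s,N,\rho)$-regular** if $\rho_N(K)\ge\rho$ and (1) has a solution $\beta_*$ whose support $S$ has at most $s$ elements.

A **landmark algorithm** knows the labels, the parameters and the diagonal of $K$. It reads columns of $K$ adaptively and outputs a vector in $\mathbb R^n$. It may use randomness and unlimited computation.

We write $q=N-s$ and

$$\nu=\max_{0\le\eta\le1}\,(1-\eta^2)\left(\rho-\frac{s(1-\rho)}{(\sqrt q+\eta)^2}\right).$$

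Then $\nu\le\rho\le 1$. Moreover, $\nu>0$ exactly when $\rho(\sqrt q+1)^2>s(1-\rho)$, that is, when $\rho>\rho_*$. Taking $\eta=0$ shows that $\nu\ge\rho/2$ whenever $\rho\ge2s/N$.

### A Theoretical Analysis

We first extend the eigenvalue condition from sparse vectors to a cone, and then to every feasible direction of (1).

**Lemma 1.** *Suppose that $\rho_N(K)\ge\rho>\rho_*$, $|S|\le s$ and $\|h_{S^c}\|_1\le\|h_S\|_1$. Then*

$$\|h\|_1\le2\sqrt{s/\nu}\,\|Zh\|,\qquad \|h\|_2\le\sqrt{2/\nu}\,\|Zh\|.$$

*Proof.* Let $I$ index the $s$ entries of $h$ of largest magnitude, and put $B=\|h_{I^c}\|_1$. Then

$$B\le\|h_I\|_1\le\sqrt s\,\|h_I\|_2,\qquad \|h_{I^c}\|_2^2\le B\|h_I\|_1/s\le\|h_I\|_2^2.$$

It therefore suffices to prove $\|Zh\|^2\ge\nu\|h_I\|_2^2$. This is immediate if $B=0$.

Otherwise, draw $j_1,\dots,j_q\in I^c$ independently with probabilities $|h_j|/B$. For $\eta\in[0,1)$, set

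$$v=\Big(1+\frac{\eta}{\sqrt q}\Big)h_I+\frac Bq\sum_{l=1}^q\operatorname{sign}(h_{j_l})\,e_{j_l}.$$

The vector $v$ is $N$-sparse, so $\|Zv\|^2\ge\rho\|v\|_2^2$. Repeated draws have the same sign, and hence

$$q\|v\|_2^2\ge(\sqrt q+\eta)^2\|h_I\|_2^2+B^2.$$

Put $x=(\sqrt q+\eta)Zh$ and $p=Zh_{I^c}$. Then $\sqrt q\,\mathbb EZv=x-\eta p$. Since $\|z_j\|\le1$, the variance of $Zv$ is at most $(B^2-\|p\|^2)/q$. Thus

$$q\,\mathbb E\|Zv\|^2\le\|x-\eta p\|^2-\|p\|^2+B^2\le\frac{\|x\|^2}{1-\eta^2}+B^2,$$

where the last step maximizes a concave quadratic in $p$. Combining these bounds gives

$$\|Zh\|^2\ge(1-\eta^2)\left(\rho\|h_I\|_2^2-\frac{(1-\rho)B^2}{(\sqrt q+\eta)^2}\right).$$

Now use $B^2\le s\|h_I\|_2^2$ and maximize over $\eta$. ∎

**Lemma 2.** *On an $(s,N,\rho)$-regular instance with $\rho>\rho_*$, every $h=\beta-\beta_*$ with $\beta\in[0,C]^n$ satisfies*

$$\|h\|_1\le5\sqrt{s/\nu}\,\|Zh\|,\qquad\|h\|_2\le4\|Zh\|/\sqrt\nu.$$

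*Proof.* Let $w=Z\beta_*$. We have $\beta_*\ne0$, because $\nabla F(0)=-\mathbf 1$. Optimality gives $\mathbf 1^\top h\le\langle w,Zh\rangle$, and the choice $\beta=0$ in this inequality gives $\|w\|^2\le\|\beta_*\|_1$. Sparsity gives $\|\beta_*\|_2\le\|w\|/\sqrt\rho$ and $\|\beta_*\|_1\le\sqrt{s/\rho}\,\|w\|$. Hence $\|w\|\le\sqrt{s/\rho}$.

Let $\theta=\max(\mathbf 1^\top h,0)/\|\beta_*\|_1$. The preceding inequalities imply

$$\theta\|\beta_*\|_1\le\sqrt{s/\nu}\,\|Zh\|,\qquad\theta\|w\|\le\|Zh\|,\qquad\theta\|\beta_*\|_2\le\|Zh\|/\sqrt\nu.$$

The vector $h'=h-\theta\beta_*$ is nonnegative outside $S$ and satisfies $\mathbf 1^\top h'\le0$. So $\|h'_{S^c}\|_1\le\|h'_S\|_1$. Also $\|Zh'\|\le2\|Zh\|$. Lemma 1 for $h'$ and the triangle inequality give the constants $4+1$ and $2\sqrt2+1<4$. ∎

Let $g=\nabla F(\beta_*)$. Optimality over a box means that $g_ih_i\ge0$ for every $i$. Lemma 2 yields

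$$F(\beta)-F(\beta_*)=g^\top h+\tfrac12\|Zh\|^2\ge g^\top h+\frac\nu{32}\|h\|_2^2. \tag{3}$$

In particular, $\beta_*$ is unique.

Next, take $h=\widetilde\beta-\beta_*$ and $\Delta=\|R\beta_*\|_\infty$. The optimality conditions of (2) and (1) are

$$h^\top\big(\widehat Q\widetilde\beta-(1-\tau)\mathbf 1\big)\le0\le h^\top(Q\beta_*-\mathbf 1).$$

Subtracting them gives

$$\|Zh\|^2-h^\top Rh\le h^\top R\beta_*-\tau\mathbf 1^\top h\le(\Delta+\tau)\|h\|_1.$$

Let $\varepsilon=\max_{|J|\le s}\|R_{JJ}\|_2$. Split $h$ into blocks of $s$ entries in order of decreasing magnitude. Each block after the first has $\ell_2$ norm at most $s^{-1/2}$ times the $\ell_1$ norm of its predecessor. The triangle inequality for $\|R^{1/2}\cdot\|_2$ and Lemma 2 then give

$$h^\top Rh\le\varepsilon\big(\|h\|_2+\|h\|_1/\sqrt s\big)^2\le\frac{81\varepsilon}{\nu}\|Zh\|^2.$$

If $\varepsilon\le\nu/162$, it follows that $\|Zh\|\le10\sqrt{s/\nu}\,(\Delta+\tau)$. One more use of Lemma 2 proves the following theorem.

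**Theorem 1.** *Consider an $(s,N,\rho)$-regular instance with $\rho>\rho_*$. Suppose that every $s\times s$ principal submatrix of $K-\widehat K$ has spectral norm at most $\nu/162$. Then for every $\tau\ge0$, every solution of (2) satisfies*

$$\|\widetilde\beta-\beta_*\|_2\le\frac{40\sqrt s}{\nu}\Big(\|(Q-\widehat Q)\beta_*\|_\infty+\tau\Big).$$

**Remark.** For $\tau\ge2\Delta$, this has the form claimed by Li et al., with $\nu$ in place of the restricted eigenvalue. The bound is smallest at $\tau=0$, so the regularizer is not needed. Indeed, for $\tau<1$ the substitution $\beta=(1-\tau)\beta'$ turns (2) into the unregularized Nyström dual with parameter $C/(1-\tau)$.

### Exact Recovery from Few Landmarks

Theorem 1 assumes an accurate approximation of $K$. Adaptive selection needs no such assumption. Start with $L=\emptyset$ and repeat the following steps.

1. Compute a minimizer $\beta^L$ of $F$ among feasible vectors supported on $L$.
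2. Compute $v=\max_{i\notin L}\big(1-(Q\beta^L)_i\big)$. If $v\le0$ or $L=[n]$, return $\beta^L$, which is then optimal.
3. Otherwise, add a maximizing index to $L$ and read its column.

Only columns in $L$ are used. We analyze the procedure on an $(s,N,\rho)$-regular instance with $\rho>\rho_*$. The gap $G=F(\beta^L)-F(\beta_*)$ never increases.

For $i\in S$, let $c_i=|g_i|[\beta_*]_i+[\beta_*]_i^2$, and write $c(W)=\sum_{i\in W}c_i$. Setting the entries of $\beta_*$ in $W\subseteq S$ to zero increases $F$ by at most

$$\sum_{i\in W}|g_i|[\beta_*]_i+\tfrac12\|[\beta_*]_W\|_1^2\le s\,c(W).$$

Together with (3), this gives

$$\frac\nu{32}\,c(S\setminus L)\le G\le s\,c(S\setminus L). \tag{4}$$

**Lemma 3.** *Let $W\subseteq S$, and suppose that $J=S\setminus(W\cup L)$ has at most $u$ elements, where $u\ge1$. If $G>2s\,c(W)$, the next iteration decreases $G$ by at least $\nu G/(256u)$.*

*Proof.* Let $\beta'$ be $\beta_*$ with its entries in $W$ set to zero. Convexity and the optimality of $\beta^L$ on $L$ give

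$$G/2<F(\beta^L)-F(\beta')\le\nabla F(\beta^L)^\top(\beta^L-\beta')\le v\,\|[\beta_*]_J\|_1.$$

The last norm is at most $uC$. By (3), it is also at most $\sqrt{32uG/\nu}$. Thus $vC\ge G/(2u)$ and $v^2\ge\nu G/(128u)$. Since $Q_{ii}\le1$, setting the new coordinate to $\min(v,C)$ decreases $F$ by at least $\frac12v\min(v,C)$. ∎

Suppose that $U=S\setminus L$ is nonempty. Let $W_j$ be what remains of $U$ after removing the $2^j-1$ indices with the largest $c_i$, and let $E_j=c(W_j)$. Then $E_0>0$, and $E_j=0$ for large $j$. Put $M=64s/\nu$, and let $p\ge1$ be the first index with $E_p<E_{p-1}/M$.

Divide the next iterations into stages $j=1,\dots,p$, where stage $j$ has $\lceil256\cdot2^j\nu^{-1}\ln(2M)\rceil$ iterations. Iterations after termination do nothing. We claim that stage $j$ starts with $G\le2sE_{j-1}$. For $j=1$ this follows from (4). If it holds for $j$, then Lemma 3 with $W=W_j$ and $u=2^j$ shows that the stage ends with

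$$G\le2s\max\{E_j,\;E_{j-1}/(2M)\}.$$

For $j<p$ the right side equals $2sE_j$, which proves the claim. For $j=p$ it is less than $2sE_{p-1}/M=\nu E_{p-1}/32$.

By (4), the support vectors still missing then have total weight less than $E_{p-1}$. So at least $2^{p-1}$ elements of $U$ have entered $L$. The stages used at most $1028\cdot2^{p-1}\nu^{-1}\ln(2M)$ iterations. Repeating the argument until $S\subseteq L$ proves the next theorem.

**Theorem 2.** *On every $(s,N,\rho)$-regular instance with $\rho>\rho_*$, the procedure returns $\beta_*$ exactly after reading at most*

$$1028\,\frac s\nu\,\ln\frac{128s}{\nu}$$

*columns. Its landmarks contain all support vectors.*

**Remark.** The bound does not depend on $n$, on $C$, or on the smallest nonzero entry of $\beta_*$. It requires neither incoherence nor spectral decay.

## Examples at and below the Threshold

### Construction

Put

$$r=1+\sqrt q,\qquad t=\frac r{s+r^2},\qquad\sigma=1-t,\qquad C_0=\frac1{st}=\frac1r+\frac rs.$$

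Note that $\rho_*=s/(s+r^2)$. For $N=16s$, the value $C_0$ decreases in $s$ and is below $4$ at $s=2$.

Let $S\subset[n]$ have size $s$. Let the unit vectors $u_i$, $i\in S$, form a regular simplex centered at zero, so that their pairwise inner products are $-1/(s-1)$. Let the remaining $u_i$ be orthonormal and orthogonal to this simplex. Define $Q^S$ as the Gram matrix of the unit vectors $(\sqrt t,\sqrt\sigma\,u_i)$. For any labels, it corresponds to the kernel matrix $K=\operatorname{diag}(\mathbf y)Q^S\operatorname{diag}(\mathbf y)$.

**Lemma 4.** *We have $\rho_N(Q^S)\ge\rho_*$. If $C\ge C_0$, the unique solution of (1) is $\beta_*=C_0\mathbf 1_S$.*

*Proof.* Write $A=\sum_{i\in S}h_i$ and $B=\sum_{i\notin S}h_i$. Then

$$h^\top Q^Sh=t(A+B)^2+\sigma\left(\frac{s\|h_S\|_2^2-A^2}{s-1}+\|h_{S^c}\|_2^2\right).$$

This vanishes only for $h=0$, so $Q^S$ is positive definite. Since $Q^S\mathbf 1_S=st\,\mathbf 1$, the claim about $\beta_*$ follows.

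Let $\Gamma=r(r-1)=q+\sqrt q$, so that $(s+r^2)\sigma=s+\Gamma$. Rearranging gives

$$(s+r^2)\,h^\top(Q^S-\rho_*I)h=r(A+B)^2+\Gamma\|h_{S^c}\|_2^2-A^2+\frac{\Gamma+1}{s-1}\big(s\|h_S\|_2^2-A^2\big). \tag{5}$$

Let $h$ be $N$-sparse. If $h_S=0$, then (5) is nonnegative. Otherwise $h$ has $s-j$ nonzero entries in $S$, for some $0\le j<s$, and at most $q+j$ outside $S$. Using Cauchy–Schwarz and the identity $1/r+q/\Gamma=1$, we get

$$r(A+B)^2+\Gamma\|h_{S^c}\|_2^2\ge r(A+B)^2+\frac{\Gamma B^2}{q+j}\ge\frac{A^2}{1+j/\Gamma}\ge A^2\Big(1-\frac j\Gamma\Big).$$

Also $s\|h_S\|_2^2-A^2\ge jA^2/(s-j)$. So (5) is at least

$$jA^2\left(\frac{\Gamma+1}{(s-1)(s-j)}-\frac1\Gamma\right),$$

which is nonnegative because $\Gamma\ge q\ge s$. ∎

### A Lower Bound for All Landmark Algorithms

Every column of $Q^S$ outside $S$ equals the corresponding column of $Q^\emptyset=\sigma I+t\mathbf 1\mathbf 1^\top$, and the diagonals agree. Consider an algorithm that reads at most $m$ columns. Fix its random bits and run it on $Q^\emptyset$. Let $L$ be the set of columns read and $\widehat\beta$ the output.

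Now choose $S$ uniformly at random. The run on $Q^S$ is identical unless $S\cap L\ne\emptyset$, which has probability at most $ms/n$.

Let $H=\{i:\widehat\beta_i\ge C_0/2\}$. Each index in the symmetric difference $H\triangle S$ contributes at least $C_0^2/4$ to $\|\widehat\beta-C_0\mathbf 1_S\|_2^2$. Relative error below $1/2$ therefore requires $|H\triangle S|<s$, or equivalently $|H\cap S|>|H|/2$. Since $\mathbb E|H\cap S|=|H|s/n$, this event has probability at most $2s/n$ by Markov's inequality. Averaging over the random bits, some $S$ has success probability at most $(m+2)s/n$.

For a deterministic algorithm with $m\le n-2s$, choose two disjoint sets $S$ outside $L$. The algorithm gives the same output on both instances. Their solutions are at distance $\sqrt2\,\|\beta_*\|_2$, so it fails on one of them. We have proved the following.

**Theorem 3.** *Let $\rho\le\rho_*$ and $C\ge C_0$. Suppose that a landmark algorithm reads at most $m$ columns and, on every $(s,N,\rho)$-regular instance of size $n$ with a unique dual solution, achieves*

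$$\|\widehat\beta-\beta_*\|_2<\tfrac12\|\beta_*\|_2$$

*with probability at least $1/2$. Then $m\ge n/(2s)-2$. If the algorithm is deterministic, then $m>n-2s$.*

**Remark.** Theorems 2 and 3 cover every value of $\rho$, including the threshold itself. For fixed $s$, $N$, $\rho$ and $C\ge C_0$, the worst-case number of landmarks is bounded in $n$ if $\rho>\rho_*$ and is $\Theta(n)$ otherwise.

### A Counterexample for the Sparse-Regularized Dual

The spectrum of $Q^S$ does not decay, whereas Li et al. also assume spectral decay and incoherence. We now show that these assumptions do not rescue formulation (2).

Let $\lambda_{k+1}$ be the $(k+1)$-th largest eigenvalue of $K/n$. Let $\tau_k(m,16s)$ be the maximum of $\frac{|\Omega|}k\max_iP_{ii}$ over sets $\Omega$ of size $m+16s$, where $P$ projects onto a dominant $k$-dimensional eigenspace of $K_{\Omega\Omega}$. For the hinge loss, the hypotheses of Theorem 1 of Li et al. are

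$$2\gamma(16s)\ge\Big(6+\frac{64s}m\Big)\lambda_{k+1},\qquad m\ge8k\,\tau_k(m,16s)\Big(16s\log d+\log\frac k\delta\Big), \tag{6}$$

together with $\tau\ge2\sum_i[\beta_*]_i\|\widehat K_{*i}-K_{*i}\|_\infty$. In our scaling, the conclusion is that with probability $1-\delta$ over $m$ uniformly sampled landmarks,

$$\|\widetilde\beta-\beta_*\|_2\le\frac{1.5\sqrt s\,\tau}{n\big(2\gamma(16s)-(6+64s/m)\lambda_{k+1}\big)}. \tag{7}$$

**The instance.** Fix $\rho<\rho_*$, $C\ge C_0$ and $\delta=1/2$. Choose an integer $b\ge2s$ with $N/(b-1)<\rho_*-\rho$, and put $\theta=1/(10(s+b))$. For a large integer $D$, set

$$n=D^2,\qquad m=\lfloor\theta n\rfloor,\qquad k=D+1,\qquad d=D+2.$$

Partition $[n]$ into sets $S$, $T$ and $V$ with $|S|=s$ and $|T|=b$. On $S$ and on $T$, let the unit vectors $u_i\in\mathbb R^D$ form centered regular simplices in orthogonal subspaces.

**Lemma 5.** *Let $c_0=\theta\sqrt{\sigma t}/16$. For large $D$, there are unit vectors $u_i\in\mathbb R^D$, $i\in V$, with the following properties.*

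*(a) $|\langle u_i,u_j\rangle|\le1/(b-1)$ for all $i\in V$ and $j\ne i$.*

*(b) For every unit vector $(x_0,x)\in\mathbb R^{1+D}$, at most $\theta n/2$ indices $i\in V$ satisfy $|\sqrt t\,x_0+\sqrt\sigma\langle x,u_i\rangle|\le c_0/\sqrt D$.*

*Proof.* Draw the vectors independently and uniformly from the sphere. By the spherical cap bound, (a) fails with probability at most $2n^2e^{-D/(2(b-1)^2)}$, which tends to zero.

For (b), fix $(x_0,x)$. If $\|x\|_2<\sqrt t/2$, the absolute value is at least $\sqrt t(\sqrt3-1)/2$, so no index qualifies for large $D$. Otherwise, $\sqrt D\langle x,u_i\rangle/\|x\|_2$ has density at most one. Each index then qualifies with probability at most $4c_0/\sqrt{\sigma t}=\theta/4$.

Slabs in $\mathbb R^D$ have VC dimension $O(D)$, and $|V|/D\to\infty$. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), with probability tending to one every slab has empirical frequency within $\theta/4$ of its probability. ∎

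For small $\xi>0$, define unit vectors in $\mathbb R^d$ by

$$z_i=\Big(a_i,\ \sqrt{1-a_i^2-\zeta_i^2}\;u_i,\ \zeta_i\Big),\qquad
(a_i,\zeta_i)=\begin{cases}(\sqrt t,\ \xi),&i\in S,\\[2pt] \big(\sqrt t-\xi^2/(2\sqrt t),\ 2\xi\big),&i\in T,\\[2pt] \big(\sqrt t+2\xi^2/\sqrt t,\ 0\big),&i\in V.\end{cases}$$

We use arbitrary labels, $\mathbf x_i=y_iz_i$, and the linear kernel. Then $Q=Q^0+\zeta\zeta^\top$, where $Q^0$ is the Gram matrix of the first $k$ coordinates and $\|\zeta\|_2^2=(s+4b)\xi^2$. We fix a large $D$ first and then let $\xi\to0$.

**The eigenvalue conditions.** At $\xi=0$, the entries of $Q$ and $Q^S$ differ by at most $1/(b-1)$. Lemma 4 gives $\rho_N(Q)\ge\rho_*-N/(b-1)>\rho$. By continuity, $\rho_N(Q)>\rho$ for small $\xi$. Since $Q^0$ has rank at most $k$, we also have $\lambda_{k+1}\le\|\zeta\|_2^2/n\to0$.

**The coherence condition.** Take any set $\Omega$ of at least $m$ indices. For each slab in Lemma 5(b), at least $m-s-b-\theta n/2\ge\theta n/3$ indices of $\Omega\cap V$ lie outside it. At $\xi=0$, the $k$-th eigenvalue of $Q^0_{\Omega\Omega}$ is therefore at least $\theta c_0^2D/3$. For small $\xi$, it is at least $\Lambda=\theta c_0^2D/4$ for all such $\Omega$.

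The same lower bound holds for $Q_{\Omega\Omega}\succeq Q^0_{\Omega\Omega}$, and hence for $K_{\Omega\Omega}$. Thus $K_{\Omega\Omega}\succeq\Lambda P$, and the unit diagonal gives $P_{ii}\le1/\Lambda$. Consequently,

$$k\,\tau_k(m,16s)\le(m+16s)/\Lambda=O(D).$$

The second condition of (6) compares $m=\Theta(D^2)$ with a quantity of order $D\log D$, so it holds for large $D$.

**The exact solution.** Let $\beta_*=\mathbf 1_S/(s(t+\xi^2))$, which is feasible because $C\ge C_0$. Then $Z\beta_*=(\sqrt t,0,\xi)/(t+\xi^2)$. The entries of $Q\beta_*$ on $S$, $T$ and $V$ are, respectively,

$$1,\qquad\frac{t+3\xi^2/2}{t+\xi^2},\qquad\frac{t+2\xi^2}{t+\xi^2}.$$

So the gradient vanishes on $S$ and is positive elsewhere. Hence $\beta_*$ is optimal, and every solution is supported on $S$. The vectors $z_i$, $i\in S$, are linearly independent, so the solution is unique.

**The Nyström solution.** A uniformly random set of $m$ landmarks lies in $V$ with probability at least $1-(s+b)m/n\ge0.9$. By the eigenvalue bound above, the landmarks then span $\mathbb R^k\times\{0\}$. So $\widehat Q=Q^0$.

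Let $a=\sqrt t-\xi^2/(2\sqrt t)$. For $0\le\tau<1$, put $\widetilde\beta=(1-\tau)\mathbf 1_T/(ba^2)$. This vector is feasible once $a^2\ge t/2$, because $b\ge2s$. The gradient of the objective in (2) has entries $(1-\tau)(a_i/a-1)$, which vanish on $T$ and are positive elsewhere. The projected vectors indexed by $T$ are linearly independent, so $\widetilde\beta$ is the unique solution. The following theorem collects these facts.

**Theorem 4.** *Let $\rho<\rho_*$ and $C\ge C_0$. There are $n,m,k,d$ and a family of $(s,N,\rho)$-regular instances with unit diagonal, indexed by small $\xi>0$, with the following properties.*

1. *The dual solution is unique, $\lambda_{k+1}=O(\xi^2)$, and the second condition of (6) holds with $\delta=1/2$.*
2. *With probability at least $0.9$ over $m$ uniform landmarks, $\|K-\widehat K\|_2=O(\xi^2)$, and for every $\tau\in[0,1)$ the unique solution of (2) has support disjoint from that of $\beta_*$.*

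**Remark.** Take $N=16s$. Both conditions of (6) then hold for small $\xi$. On the event in Theorem 4, the value $\tau=4\xi^2/t$ is admissible. The right side of (7) tends to zero with $\xi$, while the left side is at least $\|\beta_*\|_2\ge1/\sqrt s$. So (7) is false as stated. On this event, the second step of the refined method also cannot select any true support vector, whichever $\tau\in[0,1)$ is used.

**Remark.** The same threshold is exact for basis pursuit with columns of norm at most one. Above $\rho_*$, Lemma 1 gives the null space property of order $s$, so every $s$-sparse vector is recovered. Below $\rho_*$, take $\xi=0$ in the construction. The vectors $\mathbf 1_S/s$ and $\mathbf 1_T/b$ then have the same image under $Z$ and the same $\ell_1$ norm.

## Conclusions

For the hinge-loss SVM with a bounded kernel, $s\ge2$, $N\ge2s$ and $C\ge C_0$, we have found the exact restricted eigenvalue above which dual sparsity guarantees recovery from a bounded number of landmarks. The same value decides whether the Nyström dual is stable under small approximation errors, and the $\ell_1$ regularizer does not lower it.

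The negative results concern the dual solution and do not imply poor test accuracy. They are worst-case statements over bounded kernels, so the threshold for a particular kernel, such as the RBF kernel, may be smaller. We have also not determined the best dependence on $s$ in the randomized lower bound.

## References

M. Al, T. Chanyaswad, and S.-Y. Kung. Supervising Nyström methods via negative margin support vector selection. arXiv:1805.04018, 2018.

T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 2014.

N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

C.-J. Hsieh, S. Si, and I. S. Dhillon. Fast prediction for large-scale kernel machines. In *NIPS*, 2014.

G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 2017. arXiv:1401.2188.

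Z. Li, T. Yang, L. Zhang, and R. Jin. Fast and accurate refined Nyström based kernel SVM. In *AAAI*, 2016.

N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 2013.

R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 2013.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 2013.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

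T. Yang, L. Zhang, R. Jin, and S. Zhu. Theory of dual-sparse regularized randomized reduction. In *ICML*, 2015.

R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 2011.
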